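# On User-Level Private Empirical Risk Minimization with Many Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi et al. (2023a) showed that convex empirical risk minimization in $d$ dimensions can be solved under user-level differential privacy with excess risk about $\sqrt d/(n\sqrt m)$, when $nm$ items are dealt at random to $n$ users. Their matching lower bound stops at $n=O(d/\varepsilon^2)$. We find the optimal rate for all larger $n$, up to logarithmic factors. In their random-permutation model, the rate never improves. For i.i.d. items, it improves to
$$\frac{d}{\varepsilon^2n^{3/2}\sqrt m}+\frac{\sqrt d}{\varepsilon nm}.$$
Hence, once $n\ge md/\varepsilon^2$, protecting all $m$ items of a user costs essentially no more than protecting one. Both results are cases of a single tight bound that interpolates between the two models.

The upper bound comes from a user-level exponential mechanism whose temperature adapts to the data. It needs no smoothness, and the number of users it requires does not depend on the dimension.

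## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what the output of an algorithm reveals about one unit of its input. In *item-level* DP, the unit is a single example. In *user-level* DP, it is the whole collection of $m$ examples that one person contributes. A basic question is how much accuracy the stronger guarantee costs.

For convex optimization, the usual answer is a factor of $\sqrt m$. Item-level private empirical risk minimization (ERM) on $nm$ items has optimal excess risk $\widetilde\Theta(\sqrt d/(\varepsilon nm))$ (Bassily et al., 2014). Following Levy et al. (2021) and Narayanan et al. (2022), Ghazi et al. (2023a) obtained the user-level rate $\sqrt d/(n\sqrt m)$ for all Lipschitz convex losses, up to logarithms and powers of $1/\varepsilon$. Their guarantee holds for a random permutation of any dataset, and therefore for i.i.d. data.

They also showed that this rate is tight for $\sqrt d/\varepsilon\lesssim n\lesssim d/\varepsilon^2$. The upper limit on $n$ arises because their argument passes through the population risk, where sampling error eventually hides the cost of privacy. It may look like an artifact of the proof. We show that it marks a real transition: beyond it, randomly permuted data and i.i.d. data have different optimal rates, and for i.i.d. data the factor $\sqrt m$ eventually disappears.

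### 1.1 Background

A dataset $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ consists of $n$ users, where $\mathbf x_i=(x_{i,1},\dots,x_{i,m})\in\mathcal X^m$. We write $N=nm$. For $A\subseteq[n]$, we write $\mathbf x_A$ for the data of the users in $A$. Two datasets are *neighbors* if they differ only in the data of one user.

**Definition 1.1 (User-Level DP).** Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(\mathbf x)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in E]+\delta$ for all neighbors $\mathbf x,\mathbf x'$ and all events $E$.

**Convex ERM.** The parameter space $\mathcal K\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $R$. Each loss $\ell(\cdot;x)$ is convex and $G$-Lipschitz. Let $\mathcal L(\theta;\mathbf x)$ be the average loss over the items of $\mathbf x$, and let
$$\operatorname{err}(\theta;\mathbf x)=\mathcal L(\theta;\mathbf x)-\min_{\theta'\in\mathcal K}\mathcal L(\theta';\mathbf x).$$
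The *excess risk* of $\mathcal M$ is $\mathbb E[\operatorname{err}(\mathcal M(\mathbf x);\mathbf x)]$. Privacy must hold on all datasets. Accuracy is measured in the following family of models.

**Definition 1.2 (Sampling with Spare Items).** Fix a *pool* of $N+k$ items. A *$k$-spare sample* is obtained by permuting the pool uniformly at random, discarding the last $k$ items, and dealing the rest to the users in order. For $k=\infty$, the pool is a distribution and the items are drawn i.i.d. from it.

The case $k=0$ is the model of Ghazi et al. (2023a). Discarded items do not count toward the empirical loss. If $k'>k$, then a $k'$-spare sample is a $k$-spare sample from a random pool, so the problem can only get easier as $k$ grows.

### 1.2 Our Results

Below, $\widetilde O$ hides only powers of $\log(nm/\delta)$. Define
$$\Psi_k=\frac{\sqrt d}{\varepsilon nm}+\min\left\{\frac{\sqrt d}{\varepsilon n\sqrt m},\ \frac{d}{\varepsilon^2n\sqrt{\min\{k,nm\}}}\right\},$$
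where the last fraction is infinite for $k=0$.

**Upper Bound.** Given $n\ge\operatorname{polylog}(nm/\delta)/\varepsilon$ users, one mechanism has excess risk $\widetilde O(RG\,\Psi_k)$ for every $k$ and every pool (Theorem 4.1). It does not need to know $k$.

**Lower Bound.** Suppose that $n\ge d/\varepsilon^2$, that $d/\varepsilon^2$ exceeds an absolute constant, and that $\delta\le\varepsilon/\sqrt d$. Then excess risk $\Omega(RG\,\Psi_k)$ is necessary for every $k$ (Theorem 5.1). The earlier lower bound covers $\sqrt d/\varepsilon\lesssim n\lesssim d/\varepsilon^2$.

**Consequences.** Together, these bounds show how far the ERM rates of Ghazi et al. (2023a) can be improved.

- In the permutation model, their dependence on $n$, $m$ and $d$ remains optimal for arbitrarily large $n$. Their factor $\varepsilon^{-2.5}$ can be lowered to $\varepsilon^{-1}$, and no further.
- The hard instances in that model are fragile. Discarding $k\gg md/\varepsilon^2$ random items already improves the rate. This number does not grow with $n$.
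- For i.i.d. data, the risk falls as $n^{-3/2}$ between $n=d/\varepsilon^2$ and $n=md/\varepsilon^2$. From then on it equals the item-level rate, up to logarithms.
- For strongly convex losses, their rate $d/(n^2m)$ stays optimal for all large $n$, even on i.i.d. data (Theorem 5.2).

| Loss | Data | Upper bound of Ghazi et al. (2023a) | This paper |
|---|---|---|---|
| Convex | Permuted | $\widetilde O_\varepsilon\big(\frac{\sqrt d}{n\sqrt m}\big)$ | $\widetilde\Theta\big(\frac{\sqrt d}{\varepsilon n\sqrt m}\big)$ |
| Convex | i.i.d. | $\widetilde O_\varepsilon\big(\frac{\sqrt d}{n\sqrt m}\big)$ | $\widetilde\Theta\big(\frac{d}{\varepsilon^2n^{3/2}\sqrt m}+\frac{\sqrt d}{\varepsilon nm}\big)$ |
| Strongly convex | Either | $\widetilde O_\varepsilon\big(\frac{d}{n^2m}\big)$ | $\Omega\big(\frac{d}{\varepsilon^2n^2m}\big)$ |

*Table 1. Excess empirical risk for $n\ge d/\varepsilon^2$, with the parameters of the loss held constant. The notation $\widetilde O_\varepsilon$ also hides powers of $1/\varepsilon$.*

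## 2 Technical Overview

This section is informal and ignores logarithms.

**Why the Two Models Differ.** Take the loss $\frac\mu2\|\theta\|^2-\langle x,\theta\rangle$ on the unit ball, and let $T$ be the sum of the items. ERM amounts to estimating $T$, and user-level privacy forces an error of $\sqrt{dm}/\varepsilon$. The excess risk is then $dm/(\varepsilon^2\mu N^2)$. Decreasing $\mu$ makes the instance harder until the minimizer leaves the ball, which happens at $\mu\approx\|T\|/N$.

An adversary who fixes the multiset of items can make $\|T\|$ as small as the privacy error. This gives the rate $\sqrt d/(\varepsilon n\sqrt m)$. With i.i.d. unit vectors, $\|T\|$ is at least about $\sqrt N$, and the rate is $d/(\varepsilon^2n\sqrt N)$. The main work is to show that no other convex loss is harder, apart from the item-level term.

**Relating Privacy to Generalization.** We sample $\theta$ with density proportional to $\exp(-b\sum_{i,t}\ell(\theta;x_{i,t}))$ times a Gaussian. This has excess risk $d/(bN)$, and it protects single items when $b\lesssim\varepsilon\sqrt d$. A random user contributes a privacy loss of variance about $mb^2v$, where $v$ is the average variance of an item's loss under this distribution.

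The generalization gap of the sampler is about $bv$. Convexity and item-level stability bound this gap by $d/(bN)+1/\sqrt k$. So for $n\gtrsim d/\varepsilon^2$ and $k\le N$, the user's privacy loss has variance at most $\varepsilon^2$ when $b\lesssim\varepsilon^2\sqrt k/m$. This gives the new rate.

**From Typical Datasets to Worst-Case Privacy.** We privately test whether deleting a few users leaves a *stable* set, in which every user has little effect on the sampler. We then sample from a weighted pointwise minimum of the densities of all stable sets. A Poincaré inequality shows that negligible events stay negligible as we move between these densities.

**Choosing the Temperature.** The bound on $v$ holds only in expectation, so we try $O(\log m)$ values of $b$ and keep the largest that passes the test. A test may pass only because some users were deleted. A symmetrization argument shows that the output is accurate on the full dataset even then.

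**Comparison to Previous Work.** Asi and Liu (2024) and Lowy et al. (2024) gave efficient user-level algorithms with optimal *population* risk, and Lowy (2026) treated heavy tails. Their privacy term for Lipschitz losses is $\sqrt d/(\varepsilon n\sqrt m)$. The generic reduction of Ghazi et al. (2023b) also saves a factor of $\sqrt m$. Linder et al. (2025) improved the dependence on $\varepsilon$ for one-dimensional ERM, and Afzali et al. (2026) gave user-level optimizers whose error is stated in terms of solutions on subsets of the data. We know of no earlier bound for general Lipschitz convex losses that is below $\sqrt d/(\varepsilon n\sqrt m)$.

Several of our tools come from earlier work. The sampler is the regularized exponential mechanism of Gopi et al. (2022). Testing for a stable subset follows Dwork and Lei (2009), Kohli and Laskowski (2023) and Ghazi et al. (2023a,b). The minimum of densities adapts the pure-DP extension of Borgs et al. (2018). The link between average privacy loss and generalization for such samplers is due to Wang et al. (2016). Splitting a convex loss into a linear part and a nonnegative remainder follows Carmon et al. (2024). Our lower bound uses an inner-product tracing statistic, as in Dwork et al. (2015).

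## 3 A User-Level Exponential Mechanism

In Sections 3 and 4, we rescale so that $R=G=1$. We assume that $\mathcal K$ has nonempty interior, passing to its affine hull otherwise. We extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$. Set
$$\beta=\frac{\delta}{(50N)^2},\qquad \Lambda=15\ln\frac1\beta,\qquad J=1+\lfloor\log_2\sqrt m\rfloor,\qquad \kappa=\left\lceil\frac{2J\Lambda}\varepsilon\right\rceil,$$
$$r=10\kappa,\qquad \eta=\frac1{20r},\qquad \omega=\frac{\eta}{3\sqrt\Lambda},\qquad b_{\max}=\frac{\omega\sqrt d}{8\Lambda}.$$
Thus $e^{-\Lambda}=\beta^{15}$. Up to logarithms, $\eta$ and $\omega$ equal $\varepsilon$, and $b_{\max}$ equals $\varepsilon\sqrt d$. We assume $n\ge4r$.

Fix $\theta_0\in\mathcal K$. For a convex Lipschitz function $H$, let $\pi[H]$ be the distribution on $\mathcal K$ with density proportional to
$$\exp\left(-H(\theta)-\tfrac d2\|\theta-\theta_0\|^2\right).$$
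We identify distributions with their densities. Given $0<b\le b_{\max}$ and a nonempty $A\subseteq[n]$, let
$$H_A=bN\,\mathcal L(\cdot;\mathbf x_A),\qquad \pi_A=\pi[H_A],\qquad \pi=\pi_{[n]}.$$

We measure the fluctuation of a function $f$ through $\partial f(\theta,\theta')=f(\theta)-f(\theta')$, where $(\theta,\theta')$ is drawn from a product measure such as $\pi^2=\pi\otimes\pi$. For each user $i$, define the following functions of $(\theta,\theta')$:
$$a_{i,t}=b\,\partial\ell(\cdot;x_{i,t}),\qquad \mathbf a_i=(a_{i,1},\dots,a_{i,m}),\qquad y_i=\sum_{t}a_{i,t}.$$
A dataset is *$b$-good* if
$$\pi^2\Big(\frac1n\sum_i\|\mathbf a_i\|^2>\frac{\omega^2}4\Big)\le\beta^{12}.$$

**Theorem 3.1.** For each $0<b\le b_{\max}$, there is an $(\varepsilon/J,\delta/J)$-DP algorithm $\mathsf{StableExpMech}_b$ that outputs $\perp$ or a point of $\mathcal K$. If the $N$ items of $\mathbf x$ are exchangeable, then, over the randomness of $\mathbf x$ and of the algorithm:

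1. It outputs $\perp$ with probability at most $\Pr[\mathbf x\text{ is not }b\text{-good}]+\beta$.
2. It outputs a point $\theta$ with $\operatorname{err}(\theta;\mathbf x)>(3d+2\Lambda)/(bN)$ with probability at most $\beta$.

We use the following standard properties of $\pi[H]$. Parts (a) and (b) follow from strong log-concavity (Bobkov and Ledoux, 2000). Part (c) follows from log-concavity (Lovász and Vempala, 2007, Lemma 5.17). Appendix A includes a proof of (d).

**Fact 3.2.** Let $\rho=\pi[H]$.

- (a) Every Lipschitz $f$ satisfies $\operatorname{Var}_\rho f\le\mathbb E_\rho\|\nabla f\|^2/d$.
- (b) Every $1$-Lipschitz $f$ satisfies $\mathbb E_\rho e^{t(f-\mathbb E_\rho f)}\le e^{t^2/(2d)}$. Hence $\rho(|f-\mathbb E_\rho f|>t)\le2e^{-dt^2/2}$ for $t>0$.
- (c) Every affine $f$ satisfies $\rho\big(|f-\mathbb E_\rho f|>t\sqrt{\operatorname{Var}_\rho f}\big)\le e^{1-t}$ for $t>1$.
- (d) We have $\mathbb E_\rho[H-\min_{\mathcal K}H]\le3d$ and $\rho(H-\min_{\mathcal K}H>3d+2t)\le e^{-t}$.

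### 3.1 Stable Sets & the Algorithm

**Definition 3.3.** A set $A\subseteq[n]$ is *quiet* at $(\theta,\theta')$ if $\|\mathbf a_i\|\le\omega$ and $|y_i-y_j|\le\eta$ for all $i,j\in A$. It is *stable* if $|A|\ge n-r$ and
$$\pi_C^2(A\text{ is not quiet})\le\beta^{10}\qquad\text{for every }C\subseteq A\text{ with }|C|\ge n-2r.$$
The *depth* of $A$ is $n-|A|$. Let $\tau(\mathbf x)$ be the smallest depth of a stable set, or $r$ if there is none.

Stability of $A$ depends only on $\mathbf x_A$, and it is inherited by subsets of size at least $n-r$. So if $\mathbf x$ and $\mathbf x'$ differ only in user $i_0$, and $A$ is stable for $\mathbf x$ with depth less than $r$, then $A\setminus\{i_0\}$ is stable for both. In particular, $|\tau(\mathbf x)-\tau(\mathbf x')|\le1$.

> **Algorithm 1.** $\mathsf{StableExpMech}_b(\mathbf x)$
>
> 1. Draw $Z$ from the Laplace distribution of scale $2J/\varepsilon$.
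> 2. If $\tau(\mathbf x)>2\kappa$ or $\tau(\mathbf x)+Z>\kappa$, return $\perp$.
> 3. Let $q_{\mathbf x}(\theta)=\min_{A\text{ stable}}e^{(n-|A|)/r}\,\pi_A(\theta)$.
> 4. Return a sample from $\nu_{\mathbf x}=q_{\mathbf x}/\int q_{\mathbf x}$.

We need to compare the distributions $\pi_A$ for different sets $A$. Suppose that $|A|,|A'|\ge n-2r$. The uniform distributions on $A$ and $A'$ are at total variation distance at most $2|A\triangle A'|/n$. Also, $\partial H_A$ is $n$ times the average of $y_i$ over $A$. Hence, at any pair $(\theta,\theta')$ where $|y_i-y_j|\le2\eta$ for all $i,j\in A\cup A'$,
$$|\partial(H_A-H_{A'})|\le4\eta\,|A\triangle A'|\le1.\tag{1}$$

We will know (1) only outside a small event, and reweighting could in principle move much of the mass onto that event. The next lemma, proved in Appendix A, rules this out.

**Lemma 3.4 (Transfer).** Let $\gamma\le1/2$, and suppose that $\pi_A^2(|\partial(H_A-H_{A'})|>1)\le\gamma$. Then every event $E\subseteq\mathcal K^2$ with $\pi_A^2(E)\le\gamma$ satisfies $\pi_{A'}^2(E)\le\gamma/\beta$.

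**Corollary 3.5.** Let $A,A'$ be stable and let $\beta^{10}\le\gamma\le\beta^2$. If $\pi_A^2(E)\le\gamma$, then $\pi_{A'}^2(E)\le\gamma/\beta^2$.

*Proof.* Let $C=A\cap A'$, so that $|C|\ge n-2r$. Except with probability $\beta^{10}$, the set $A$ is quiet under $\pi_A^2$. The same holds for $A'$ under $\pi_C^2$. By (1), we may apply Lemma 3.4 from $A$ to $C$, and then from $C$ to $A'$. ∎

Both statements also apply to events $E\subseteq\mathcal K$, viewed as $E\times\mathcal K$.

**Lemma 3.6.** If $\mathbf x$ has a stable set, there is a set $\Omega_{\mathbf x}\subseteq\mathcal K$ such that all stable $A,A'$ satisfy
$$\pi_A(\Omega_{\mathbf x})\ge1-\beta^5\qquad\text{and}\qquad\Big|\ln\frac{\pi_A(\theta)}{\pi_{A'}(\theta)}\Big|\le\frac{|A\triangle A'|}{2r}\quad\text{for all }\theta\in\Omega_{\mathbf x}.$$

*Proof.* Fix a stable set $A_0$. For each user $i$ who belongs to some stable set, choose one such set $A^{(i)}$. Let $F$ be the event that all the sets $A^{(i)}$ are quiet. Corollary 3.5 gives $\pi_{A_0}^2(F^c)\le n\beta^8\le\beta^7$. By Fubini's theorem, there is a $\theta'$ for which
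$$\Omega_{\mathbf x}=\{\theta:(\theta,\theta')\in F\}$$
has $\pi_{A_0}$-measure at least $1-\beta^7$. A second use of Corollary 3.5 gives the first claim.

Any two stable sets intersect. So on $F$, we have $|y_i-y_j|\le2\eta$ whenever $i$ and $j$ each belong to a stable set. By (1), the function $\ln(\pi_A/\pi_{A'})$ varies by at most $8\eta|A\triangle A'|$ over $\Omega_{\mathbf x}$. The ratio $\pi_A(\Omega_{\mathbf x})/\pi_{A'}(\Omega_{\mathbf x})$ is a weighted average of $\pi_A/\pi_{A'}$ over this set, and it lies in $[e^{-\eta},e^\eta]$. For $A\ne A'$, the logarithm is therefore at most $9\eta|A\triangle A'|\le|A\triangle A'|/(2r)$ in absolute value. ∎

*Proof of Theorem 3.1.* **Privacy Analysis.** First consider one dataset with $\tau(\mathbf x)\le2\kappa=r/5$. Let $A_0$ be a stable set of depth $t_0=\tau(\mathbf x)$. A stable set $A$ of depth $t$ has $|A\triangle A_0|\le t+t_0$. So on $\Omega_{\mathbf x}$,
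$$\ln\frac{e^{t/r}\pi_A}{e^{t_0/r}\pi_{A_0}}\ge\frac{t-t_0}r-\frac{t+t_0}{2r}=\frac{t-3t_0}{2r}.$$
This has two consequences on $\Omega_{\mathbf x}$. The minimum defining $q_{\mathbf x}$ is attained at depth at most $3t_0<r$. Also, $q_{\mathbf x}\ge e^{-1/10}\pi_{A_0}$, so that $\int q_{\mathbf x}\ge1/2$. Since $q_{\mathbf x}\le e\,\pi_A$ everywhere, we get
$$\nu_{\mathbf x}\le6\pi_A\quad\text{on all of }\mathcal K,\text{ for every stable }A.\tag{2}$$

Now let $\mathbf x,\mathbf x'$ differ only in user $i_0$. If either has $\tau>2\kappa$, then both have $\tau\ge2\kappa$. Both then output $\perp$ except with probability $e^{-\Lambda}\le\delta/J$, and we are done.

Otherwise, let $\Omega=\Omega_{\mathbf x}\cap\Omega_{\mathbf x'}$. The set $A_0\setminus\{i_0\}$ is stable for both datasets. By (2), both $\nu_{\mathbf x}$ and $\nu_{\mathbf x'}$ give $\Omega^c$ mass at most $12\beta^5$.

Fix $\theta\in\Omega$, and let $A$ attain the minimum in $q_{\mathbf x}(\theta)$. Its depth is less than $r$, so $A\setminus\{i_0\}$ is stable for both datasets. Lemma 3.6 gives $q_{\mathbf x'}(\theta)\le e^{3/(2r)}q_{\mathbf x}(\theta)$, and the same holds with $\mathbf x,\mathbf x'$ exchanged. For every event $E$, it follows that
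$$\nu_{\mathbf x}(E)\le e^{3/r}\nu_{\mathbf x'}(E\mid\Omega)+12\beta^5\le e^{4/r}\nu_{\mathbf x'}(E)+\beta.$$
The probabilities of passing and of failing the test each change by a factor of at most $e^{\varepsilon/(2J)}$. Since $4/r\le\varepsilon/(2J)$ and $\beta\le\delta/J$, the algorithm is $(\varepsilon/J,\delta/J)$-DP. We prove the accuracy claims in the next subsection.

### 3.2 Accuracy on Exchangeable Data

Call two users $i\ne j$ *balanced* at $(\theta,\theta')$ if
$$|y_i-y_j|\le\sqrt{2\Lambda}\,\big(\|\mathbf a_i\|+\|\mathbf a_j\|\big)\qquad\text{and}\qquad\big|\,\|\mathbf a_i\|-\|\mathbf a_j\|\,\big|\le\omega/2.$$

**Lemma 3.7.** Let the items of $\mathbf x$ be exchangeable, and fix $i\ne j$. Let $\rho=\pi[H]$, where $H$ may depend on $\mathbf x$ but is unchanged by each swap $x_{i,t}\leftrightarrow x_{j,t}$. Then
$$\mathbb E_{\mathbf x}\big[\rho^2(i,j\text{ are not balanced})\big]\le12m\beta^{15}.$$

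*Proof.* Performing each of the $m$ swaps independently with probability $1/2$ preserves the law of $\mathbf x$. So we may fix $\mathbf x$, and hence $\rho$, and average over these swaps.

Let $\zeta=2b\sqrt{2\Lambda/d}$. By Fact 3.2(b), all entries of $\mathbf a_i$ and $\mathbf a_j$ lie in $[-\zeta,\zeta]$, except with $\rho^2$-probability $8me^{-\Lambda}$. Fix a pair $(\theta,\theta')$ where this holds.

The swaps attach independent random signs to the terms of
$$y_i-y_j=\sum_t(a_{i,t}-a_{j,t})\qquad\text{and}\qquad\|\mathbf a_i\|^2-\|\mathbf a_j\|^2=\sum_t(a_{i,t}^2-a_{j,t}^2).$$
By Hoeffding's inequality, except with probability $4e^{-\Lambda}$, these sums are at most
$$\sqrt{2\Lambda}\,\|\mathbf a_i-\mathbf a_j\|\qquad\text{and}\qquad\sqrt{2\Lambda}\,\zeta\,\big(\|\mathbf a_i\|^2+\|\mathbf a_j\|^2\big)^{1/2}$$
in absolute value. Both bounds are unchanged by the swaps. The first gives the first balance condition. The second gives
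$$\big|\,\|\mathbf a_i\|-\|\mathbf a_j\|\,\big|\le\sqrt{2\Lambda}\,\zeta=4b\Lambda/\sqrt d\le\omega/2.\qquad∎$$

*Proof of Theorem 3.1, continued.* **Accuracy Analysis.** For each pair $\{i,j\}$, apply Lemma 3.7 to two distributions. One is $\pi$. The other is $\pi_{A^{ij}}$, where $A^{ij}$ is the lexicographically first stable subset of $[n]\setminus\{i,j\}$; if there is none, use $\pi[0]$. Neither is affected by swaps between $i$ and $j$.

By Markov's inequality and a union bound, except with probability $12n^2m\beta^3\le\beta^2$ over $\mathbf x$,
$$\text{each pair is unbalanced with probability at most }\beta^{12}\text{ under both of its distributions.}\tag{3}$$
Fix an $\mathbf x$ satisfying (3).

*Part 1.* Suppose that $\mathbf x$ is $b$-good. Except with $\pi^2$-probability $\beta^{11}$, all pairs are balanced and some user has $\|\mathbf a_i\|\le\omega/2$. In that case every $\|\mathbf a_i\|$ is at most $\omega$, and every $|y_i-y_j|$ is at most $2\sqrt{2\Lambda}\,\omega\le\eta$. That is, $[n]$ is quiet.

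By (1) and Lemma 3.4, we get $\pi_C^2([n]\text{ is not quiet})\le\beta^{10}$ whenever $|C|\ge n-2r$. Hence $\tau(\mathbf x)=0$, and the test fails with probability at most $e^{-\Lambda}$. Part 1 follows because $\beta^2+e^{-\Lambda}\le\beta$.

*Part 2.* We may assume that there is a stable set $A$ of depth at most $2\kappa$, since otherwise the output is $\perp$. Then each $A\setminus\{i,j\}$ is stable, so each $A^{ij}$ exists.

By (3) and Corollary 3.5, except with $\pi_A^2$-probability $\beta^7$, all pairs are balanced and $A$ is quiet. On this event, $\|\mathbf a_i\|\le3\omega/2$ for *all* $i\in[n]$. Therefore $|y_i-y_j|\le3\sqrt{2\Lambda}\,\omega\le2\eta$ for all $i,j$. By (1), the event $\{|\partial(H_A-H_{[n]})|>1\}$ has $\pi_A^2$-probability at most $\beta^7$. Lemma 3.4, applied to this same event, bounds its $\pi^2$-probability by $\beta^6$.

We can now apply Lemma 3.4 in the other direction, from $[n]$ to $A$. By Fact 3.2(d), the set where $\operatorname{err}(\theta;\mathbf x)>(3d+2\Lambda)/(bN)$ has $\pi$-measure at most $e^{-\Lambda}\le\beta^6$. So its $\pi_A$-measure is at most $\beta^5$, and by (2) its $\nu_{\mathbf x}$-measure is at most $6\beta^5$. Part 2 follows because $\beta^2+6\beta^5\le\beta$. ∎

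## 4 User-Level DP-ERM

**Theorem 4.1.** Let $\ell$ be convex and $G$-Lipschitz, and let $n\ge4r$, where $r=O(\log(2m)\log(nm/\delta)/\varepsilon)$ is as in Section 3. There is an $(\varepsilon,\delta)$-DP mechanism whose excess risk on a $k$-spare sample is $\widetilde O(RG\,\Psi_k)$, for every $k\in\{0,1,\dots,\infty\}$ and every pool.

> **Algorithm 2.** $\mathsf{Adaptive\text{-}ERM}(\mathbf x)$
>
> 1. For $s=0,\dots,J-1$, run $\mathsf{StableExpMech}_{b_s}(\mathbf x)$ with $b_s=2^sb_{\max}/\sqrt m$.
> 2. Return the output for the largest $s$ whose output is not $\perp$. If there is none, return $\theta_0$.

In view of Theorem 3.1, the main task is to bound the probability that the dataset is not good.

**Proposition 4.2.** Every dataset is $b_0$-good. If $\mathbf x$ is a $k$-spare sample with $1\le k\le N$, and $b\le b_{\max}$, then
$$\Pr[\mathbf x\text{ is not }b\text{-good}]\le O\Big(\frac{\Lambda^2}{\omega^2}\Big)\cdot\Big(\frac dn+\frac{mb}{\sqrt k}\Big).$$

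### 4.1 Fluctuations of the Losses

Fix $1\le k\le N$ and $b\le b_{\max}$. Write $\ell_z$, for $z\in[N+k]$, for the losses in the pool. Let $S$ be the random set of the $N$ sampled indices. The distribution $\pi$ depends only on $S$.

Let $\bar\theta$ minimize $\sum_{z\in[N+k]}\ell_z$ over $\mathcal K$. After subtracting constants, we may assume that $\ell_z(\bar\theta)=0$ for all $z$. By first-order optimality, there are subgradients $g_z$ of $\ell_z$ at $\bar\theta$ whose pool average $\bar g$ satisfies $\langle\bar g,\theta-\bar\theta\rangle\ge0$ on $\mathcal K$. Split each loss as
$$\ell_z=u_z+D_z,\qquad u_z(\theta)=\langle g_z-\bar g,\theta-\bar\theta\rangle.$$
The remainder $D_z$ is $3$-Lipschitz. By convexity and the choice of $\bar g$, it takes values in $[0,3]$ on $\mathcal K$.

Let
$$\Xi=\sum_{z\in S}(g_z-\bar g)=-\sum_{z\notin S}(g_z-\bar g).$$
The last sum has $k$ terms, drawn without replacement from centered vectors of mean squared norm at most $1$. Hence $\mathbb E\|\Xi\|^2\le k$. We also have
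$$\frac1N\sum_{z\in S}D_z(\theta)=\mathcal L(\theta;\mathbf x)-\mathcal L(\bar\theta;\mathbf x)-\frac{\langle\Xi,\theta-\bar\theta\rangle}N\le\operatorname{err}(\theta;\mathbf x)+\frac{\|\Xi\|}N.\tag{4}$$
Since $d/b^2\ge64\Lambda^2$, Fact 3.2(b) gives
$$\pi\big(|f-\mathbb E_\pi f|>1/b\big)\le2e^{-\Lambda}\qquad\text{for every }3\text{-Lipschitz }f.\tag{5}$$

Finally, set
$$\Gamma=\frac{3d}{bN}+\frac1{\sqrt k}.$$
Both $\Gamma$ and $\Gamma/b$ are at least $1/N$, so they absorb error terms of order $e^{-\Lambda/2}$.

**Lemma 4.3.** If $z$ is uniform in $S$, then $\mathbb E[\operatorname{Var}_\pi u_z]=O(\Gamma/b)$.

*Proof.* Draw $z'$ uniformly from outside $S$. Let $S'=(S\setminus\{z\})\cup\{z'\}$, and let $\pi'$ be the distribution associated with $S'$. The triples $(S,z,z')$ and $(S',z',z)$ have the same law.

Put $f=\ell_z-\ell_{z'}$ and $\tilde f=f-\mathbb E_\pi f$. Then $|\tilde f|\le2$, and $\pi'=e^{b\tilde f}\pi/M$ with $M=\mathbb E_\pi e^{b\tilde f}$. Jensen's inequality and Fact 3.2(b) give $1\le M\le2$ and $\mathbb E_\pi e^{2b\tilde f}\le2$.

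*The remainders have small mean.* By (4) and Fact 3.2(d), we have $\mathbb E[\mathbb E_\pi D_z]\le\Gamma$. Since $0\le D_z\le3$,
$$\mathbb E_{\pi'}D_z\le e\,\mathbb E_\pi D_z+3\,\mathbb E_\pi\big[e^{b\tilde f}\,\mathbf 1\{b\tilde f>1\}\big]\le e\,\mathbb E_\pi D_z+6e^{-\Lambda/2},$$
where the last step uses Cauchy–Schwarz and (5). By the symmetry of the triples,
$$\mathbb E[\mathbb E_\pi D_{z'}]=\mathbb E[\mathbb E_{\pi'}D_z]=O(\Gamma).$$

*The remainders have small variance.* For $D\in\{D_z,D_{z'}\}$, nonnegativity and (5) give
$$\operatorname{Var}_\pi D\le\frac1b\,\mathbb E_\pi|D-\mathbb E_\pi D|+18e^{-\Lambda}\le\frac2b\,\mathbb E_\pi D+18e^{-\Lambda}.$$
So both variances have expectation $O(\Gamma/b)$.

*The function $f$ has small variance.* We use the symmetry again, and then average the linear parts over $z$ and $z'$ given $S$:
$$\mathbb E[\mathbb E_{\pi'}f-\mathbb E_\pi f]=2\,\mathbb E[\mathbb E_\pi(\ell_{z'}-\ell_z)]\le2\Big(\frac1k+\frac1N\Big)\mathbb E\|\Xi\|+2\,\mathbb E[\mathbb E_\pi D_{z'}]=O(\Gamma).$$
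On the other hand, $t(e^t-1)$ is nonnegative for all $t$, and is at least $t^2/2$ for $|t|\le1$. Together with (5), this gives
$$\mathbb E_{\pi'}f-\mathbb E_\pi f=\frac{\mathbb E_\pi[\tilde f(e^{b\tilde f}-1)]}M\ge\frac b4\big(\operatorname{Var}_\pi f-8e^{-\Lambda}\big).$$
Hence $\mathbb E[\operatorname{Var}_\pi f]=O(\Gamma/b)$.

*The linear part.* Since $u_z-u_{z'}=f-D_z+D_{z'}$, we have $\mathbb E[\operatorname{Var}_\pi(u_z-u_{z'})]=O(\Gamma/b)$. Variance is convex, so the same bound holds when $u_{z'}$ is replaced by its average over $z'$. That average is $-\langle\Xi/k,\cdot-\bar\theta\rangle$. By Fact 3.2(a), its expected variance is at most $1/(kd)\le\Gamma/b$. The lemma follows. ∎

*Proof of Proposition 4.2.* Take $b=b_0$. By Fact 3.2(b), except with $\pi^2$-probability $4Ne^{-\Lambda}\le\beta^{12}$, every $|a_{i,t}|$ is at most $2b_0\sqrt{2\Lambda/d}$. Then every $\|\mathbf a_i\|$ is at most $2b_{\max}\sqrt{2\Lambda/d}\le\omega/2$. This proves the first claim.

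For the second claim, fix $S$. By Fact 3.2(c), (5) and Fact 3.2(d), the following statements hold together, except with $\pi^2$-probability $8Ne^{-\Lambda}\le\beta^{12}$:

- $|\partial u_z|\le4\Lambda\sqrt{\operatorname{Var}_\pi u_z}$ for all $z\in S$;
- $|\partial D_z|\le2/b$ for all $z\in S$;
- $\operatorname{err}(\theta;\mathbf x)$ and $\operatorname{err}(\theta';\mathbf x)$ are at most $(3d+2\Lambda)/(bN)$.

On this event,
$$(\partial\ell_z)^2\le32\Lambda^2\operatorname{Var}_\pi u_z+\frac4b\big(D_z(\theta)+D_z(\theta')\big).$$
Summing over $z\in S$ and using (4), we get $\frac1n\sum_i\|\mathbf a_i\|^2\le mb^2V$, where
$$V=\frac{32\Lambda^2}N\sum_{z\in S}\operatorname{Var}_\pi u_z+\frac8b\Big(\frac{3d+2\Lambda}{bN}+\frac{\|\Xi\|}N\Big).$$
So $\mathbf x$ is $b$-good whenever $mb^2V\le\omega^2/4$. Lemma 4.3 gives $\mathbb EV=O(\Lambda^2\Gamma/b)$. Markov's inequality finishes the proof, since $mb\,\Gamma=3d/n+mb/\sqrt k$. ∎

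### 4.2 The Excess Risk Bound

*Proof of Theorem 4.1.* Algorithm 2 is $(\varepsilon,\delta)$-DP by Theorem 3.1 and basic composition. For accuracy, we may assume $k\le N$, because a sample with larger $k$ is an $N$-spare sample from a random pool.

Let $\hat s$ be the selected level, with $\hat s=0$ if all outputs are $\perp$. Every dataset is $b_0$-good. So by Theorem 3.1, except with probability $(J+1)\beta\le1/N$, the output has error at most $(3d+2\Lambda)/(b_{\hat s}N)$. The error never exceeds $1$. Therefore the excess risk is at most
$$\frac1N+\frac{3d+2\Lambda}N\,\mathbb E[1/b_{\hat s}].$$
Write $\alpha=\sqrt d/(\varepsilon n\sqrt m)$. Since $b_{\hat s}\ge b_0$, the excess risk is always $\widetilde O(\alpha)$. This settles $k=0$.

Let $k\ge1$. If $\hat s=s<J-1$, then level $s+1$ returned $\perp$. Also, $b_{J-1}\ge b_{\max}/2$. By Theorem 3.1 and Proposition 4.2, absorbing $\beta$ into $d/n$,
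$$\mathbb E[1/b_{\hat s}]\le\frac2{b_{\max}}+O\Big(\frac{\Lambda^2}{\omega^2}\Big)\sum_{s=0}^{J-2}\frac1{b_s}\Big(\frac dn+\frac{mb_{s+1}}{\sqrt k}\Big)\le\frac2{b_{\max}}+O\Big(\frac{\Lambda^2}{\omega^2}\Big)\Big(\frac d{nb_0}+\frac{Jm}{\sqrt k}\Big).$$
So the excess risk is also at most
$$\widetilde O\left(\frac{\sqrt d}{\varepsilon N}+\frac d{\varepsilon^2n}\Big(\alpha+\frac1{\sqrt k}\Big)\right).$$
If $\alpha\le1/\sqrt k$, the two bounds together give $\widetilde O(\Psi_k)$. Otherwise,
$$\frac d{\varepsilon^2n\sqrt k}=\frac{\alpha^2N}{\sqrt k}\ge\frac{\alpha N}k\ge\alpha,$$
so $\Psi_k\ge\alpha$ and the first bound suffices. ∎

## 5 Lower Bounds

In this section, we assume that
$$n\ge d/\varepsilon^2\ge10^6\qquad\text{and}\qquad\delta\le\varepsilon/\sqrt d.\tag{6}$$
Given the first condition, the second holds whenever $\delta\le1/\sqrt n$.

**Theorem 5.1.** Assume (6), and let $k\in\{0,1,\dots,\infty\}$. There is a convex $G$-Lipschitz loss on a ball of diameter $R$ such that every $(\varepsilon,\delta)$-DP mechanism has excess risk $\Omega(RG\,\Psi_k)$ on a $k$-spare sample from some pool.

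**Theorem 5.2.** Assume (6). There are a $G$-Lipschitz, $\mu$-strongly convex loss and a distribution such that every $(\varepsilon,\delta)$-DP mechanism has excess risk $\Omega\big(\frac{G^2d}{\mu\varepsilon^2n^2m}\big)$ on i.i.d. data.

### 5.1 Estimating a Sum Given a Hint

Both theorems rest on a lower bound for estimating the *empirical* sum, which avoids any comparison with a population quantity. The bound survives when the estimator is given a noisy copy of the sum for free. We will use this hint to center the dataset.

**Lemma 5.3.** Assume (6). Let the items be i.i.d. uniform on $\{\pm1/\sqrt d\}^d$, and let $T$ be their sum. Let $U=T+\mathcal N(0,\sigma^2I)$, where $\sigma^2=4m/\varepsilon^2$. If $\mathcal A(\cdot,u)$ is $(\varepsilon,\delta)$-DP for every fixed $u$, then
$$\Pr\big[\|\mathcal A(\mathbf x,U)-T\|>10^{-3}\sqrt{dm}/\varepsilon\big]\ge1/8.$$

*Proof.* Let $Y_i$ be the sum of the items of user $i$. Then $\mathbb E[Y_iY_i^\top]=(m/d)I$ and $\mathbb E\|Y_i\|^4\le3m^2$. By the Paley–Zygmund inequality, $\|Y_i\|\ge\sqrt m/2$ with probability at least $3/16$. Set
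$$h=2\cdot10^{-3}\sqrt{dm}/\varepsilon\ \ge\ \sqrt m,\qquad w=\varepsilon h\sqrt{m/d}=m/500.$$
Let $\psi$ be the projection onto the ball of radius $h$ about the origin. Define
$$W=\mathcal A(\mathbf x,U)-T,\qquad Z_i=\langle Y_i,\psi(W+Y_i)\rangle.$$
Suppose, for a contradiction, that $\Pr[\|W\|>h/2]<1/8$.

*Accuracy makes $Z_i$ large.* Projection onto a convex set is a monotone map, so $t\mapsto\langle Y_i,\psi(W+tY_i)\rangle$ is nondecreasing. Hence $Z_i-\langle Y_i,\psi(W)\rangle\ge0$ always.

With probability at least $1/16$, both $\|W\|\le h/2$ and $\|Y_i\|\ge\sqrt m/2$. In that case, take $t=\min\{1,h/(2\|Y_i\|)\}$. Then $\psi$ fixes both $W$ and $W+tY_i$, so the difference above is at least $t\|Y_i\|^2\ge m/4$. Since $\sum_iY_i=T$,
$$\frac1n\sum_i\mathbb EZ_i\ge\frac m{64}-\frac{h\,\mathbb E\|T\|}n\ge\frac m{64}-h\sqrt{m/n}\ge\frac m{64}-w.\tag{7}$$

*Privacy makes $Z_i$ small.* Let $\mathbf x^{(i)}$ be $\mathbf x$ with user $i$ replaced by a fixed value. Define
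$$Z_i'=\big\langle Y_i,\ \psi\big(\mathcal A(\mathbf x^{(i)},U)-(T-Y_i)\big)\big\rangle,$$
$$Z_i''=\big\langle Y_i,\ \psi\big(\mathcal A(\mathbf x^{(i)},U-Y_i)-(T-Y_i)\big)\big\rangle.$$
Given $(\mathbf x,U)$, the variables $Z_i$ and $Z_i'$ are the same function of the output of $\mathcal A$ on two neighbors. This function is bounded by $h\|Y_i\|$ in absolute value. Applying DP to its positive and negative parts gives
$$\mathbb EZ_i\le\mathbb EZ_i'+2\varepsilon\,\mathbb E|Z_i'|+2\delta h\sqrt m.\tag{8}$$

In $Z_i''$, the second argument of the inner product is independent of $Y_i$. So $\mathbb EZ_i''=0$ and $\mathbb E(Z_i'')^2\le h^2m/d$.

Let $\Phi$ be the likelihood ratio of the law of $(\mathbf x,U)$ with respect to the law of $(\mathbf x,U-Y_i)$, evaluated at the latter. The coordinates of $Y_i$ are independent and sub-Gaussian with variance proxy $m/d$. Therefore
$$\mathbb E\Phi^2=\mathbb E\,e^{\|Y_i\|^2/\sigma^2}\le\Big(1-\frac{2m}{d\sigma^2}\Big)^{-d/2}\le e^{\varepsilon^2/2}\le1+\varepsilon^2.$$
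By Cauchy–Schwarz,
$$\mathbb EZ_i'=\mathbb E[(\Phi-1)Z_i'']\le w,\qquad \mathbb E|Z_i'|=\mathbb E[\Phi|Z_i''|]\le\sqrt2\,w/\varepsilon.$$
Now (6) and (8) give $\mathbb EZ_i\le(1+2\sqrt2+2)w\le6w$. With (7), this yields $m/64\le7w=7m/500$, which is false. ∎

### 5.2 Convex Losses

Let $\mathcal K$ be the unit ball, and let $\mathcal X$ be the ball of radius $2$. For $0<\mu\le1$, consider
$$\ell_\mu(\theta;x)=\frac\mu2\|\theta\|^2-\langle x,\theta\rangle.$$
This loss is $3$-Lipschitz and $\mu$-strongly convex on $\mathcal K$. General parameters follow by rescaling. If the items of a dataset $\mathbf x$ sum to $T$ and $\|T\|\le\mu N$, then
$$\operatorname{err}(\theta;\mathbf x)=\frac{\|\mu N\theta-T\|^2}{2\mu N^2}.\tag{9}$$

*Proof of Theorem 5.1.* It suffices to bound each of the two summands of $\Psi_k$ separately, and then use the loss for the larger one. A lower bound for a random pool implies one for some fixed pool. In particular, lower bounds for i.i.d. data apply to every $k$. Let $\mathcal M$ be the mechanism.

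**The second summand, for $k\ge N$.** Draw the items as in Lemma 5.3, and let $\mu=4/\sqrt N$. Since $\mathbb E\|T\|^2=N$, we have $\Pr[\|T\|>\mu N]\le1/16$. Apply the lemma to $\mu N\mathcal M(\mathbf x)$, which ignores the hint. By (9), with probability at least $1/16$ the error is at least
$$\frac{10^{-6}\,dm}{2\varepsilon^2\mu N^2}=\Omega\Big(\frac d{\varepsilon^2n\sqrt N}\Big).$$

**The second summand, for $0\le k<N$.** Draw $p_1,\dots,p_{N+k}$ i.i.d. uniform on $\{\pm1/\sqrt d\}^d$. Let $\mathbf x$ consist of the first $N$ of them, with $T$ and $U$ as in Lemma 5.3. Put
$$U'=U+\sum_{z>N}p_z,$$
and let $v$ be the projection of $U'/N$ onto the unit ball.

The vector $U'$ is the sum of all $N+k$ items plus independent noise. So the shifted items $p_z-v$ are exchangeable, and they lie in $\mathcal X$. Hence the shifted dataset $\mathbf x-v$ is a $k$-spare sample from a random pool.

Let $Q^2=k+4md/\varepsilon^2\le5N$, and let $\mu=6Q/N\le1$. Consider the estimator
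$$\mathcal A(\mathbf x,U)=U'+\mu N\,\mathcal M(\mathbf x-v),$$
which treats the $k$ spare items as internal randomness. It is DP for every fixed hint, so Lemma 5.3 applies.

We have $\mathbb E\|U'-T\|^2=Q^2$ and $\mathbb E\|U'\|^2\le6N$. So, except with probability $1/36+6/N\le1/16$, both $\|T-U'\|\le\mu N$ and $v=U'/N$. On that event, the shifted items sum to $T-U'$, and (9) gives
$$\operatorname{err}\big(\mathcal M(\mathbf x-v);\mathbf x-v\big)=\frac{\|\mathcal A(\mathbf x,U)-T\|^2}{12\,QN}.$$
By Lemma 5.3, the excess risk is
$$\Omega\Big(\frac d{\varepsilon^2nQ}\Big)=\Omega\Big(\min\Big\{\frac{\sqrt d}{\varepsilon n\sqrt m},\ \frac d{\varepsilon^2n\sqrt k}\Big\}\Big).$$

**The first summand.** Let $n_0=\lceil d/\varepsilon^2\rceil\le N$ and $\mu=6\sqrt{n_0}/N\le1$. Independently, let each item be uniform on $\{\pm1/\sqrt d\}^d$ with probability $n_0/N$, and zero otherwise. A binomial variable with an integer mean has that mean as its median. So with probability at least $1/2$, there are at least $n_0$ nonzero items.

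Condition on their positions, and apply Lemma 5.3 with each nonzero item as a separate user. Overall, $\|\mu N\mathcal M(\mathbf x)-T\|>10^{-3}\sqrt d/\varepsilon$ with probability at least $1/16$. Since $\mathbb E\|T\|^2=n_0$, we have $\Pr[\|T\|>\mu N]\le1/36$. By (9), the excess risk is
$$\Omega\Big(\frac{d}{\varepsilon^2\sqrt{n_0}\,N}\Big)=\Omega\Big(\frac{\sqrt d}{\varepsilon N}\Big).\qquad∎$$

The last case uses only item-level privacy. So the item-level rate itself does not improve on i.i.d. data, and for $n\ge md/\varepsilon^2$ the two notions of privacy have the same optimal rate on such data, up to logarithms.

### 5.3 Strongly Convex Losses

*Proof of Theorem 5.2.* Repeat the first case above with $\mu=1$. Again $\Pr[\|T\|>\mu N]\le1/16$. By Lemma 5.3 and (9), the excess risk is $\Omega(dm/(\varepsilon^2N^2))=\Omega(d/(\varepsilon^2n^2m))$. Rescaling gives the factor $G^2/\mu$. ∎

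## 6 Discussion & Open Problems

Our improvement concerns the empirical risk. For the population risk, the sampling error $1/\sqrt{nm}$ dominates when $n\ge d/\varepsilon^2$, and the known rates are already optimal there.

The upper bound is information-theoretic. Algorithm 1 examines $n^{O(r)}$ subsets of users and is defined through exact probabilities under log-concave distributions. We do not know whether the rate $\Psi_k$ can be reached in polynomial time.

We have not optimized the logarithmic factors, and the lower bounds do not capture a dependence on $\log(1/\delta)$. It would also be interesting to find the corresponding rates under pure DP, where the exceptional events in Section 3 cannot be charged to $\delta$.

## Appendix A: Proofs of Fact 3.2(d) and Lemma 3.4

*Proof of Fact 3.2(d).* Assume that $\min_{\mathcal K}H=0$, attained at $\theta^\circ$. Contracting $\mathcal K$ by a factor of two toward $\theta^\circ$ and using convexity gives
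$$\int_{\mathcal K}e^{-H}\ \ge\ 2^{-d}\int_{\mathcal K}e^{-H((\theta+\theta^\circ)/2)}\,d\theta\ \ge\ 2^{-d}\int_{\mathcal K}e^{-H/2}.$$
The Gaussian factor in $\rho$ lies in $[e^{-d/2},1]$ on $\mathcal K$. Hence $\mathbb E_\rho e^{H/2}\le2^de^{d/2}\le e^{3d/2}$. The two claims follow from Jensen's and Markov's inequalities. ∎

*Proof of Lemma 3.4.* By Fubini's theorem, there is a constant $c$ such that $g=H_A-H_{A'}-c$ satisfies $\pi_A(|g|>1)\le\gamma$. Write $\pi_{A'}=e^g\pi_A/M$, where $M$ is the normalizing constant. Let $p=\pi_{A'}(|g|\le1)$. Since $\gamma\le1/2$, we have $p\ge1/(2eM)>0$. Therefore
$$\pi_{A'}\le2e^3p\,\pi_A\le41p\,\pi_A\qquad\text{on }\{|g|<2\}.\tag{10}$$

Let $f=\min\{1,\max\{0,2-|g|\}\}$. This function equals $1$ on $\{|g|\le1\}$ and $0$ on $\{|g|\ge2\}$, and its gradient vanishes almost everywhere on both sets. It is $2bN$-Lipschitz, and $b^2\le d$. By Fact 3.2(a) and (10),
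$$p\cdot\pi_{A'}(|g|\ge2)\le\operatorname{Var}_{\pi_{A'}}f\le4N^2\,\pi_{A'}(1<|g|<2)\le164N^2p\,\gamma.$$
Dividing by $p$ gives $\pi_{A'}(|g|\ge2)\le164N^2\gamma$.

Finally, split $E$ according to whether both coordinates lie in $\{|g|<2\}$, and use (10) on the part where they do:
$$\pi_{A'}^2(E)\le41^2\gamma+328N^2\gamma\le\gamma/\beta.\qquad∎$$
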